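# Density Peeling by $k$-means++ Buckets and its Effect on Median-of-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Median-of-Means (MoM) clustering splits the data into buckets and minimizes the median of the bucket losses. Its theory treats the buckets as independent samples from the population. The DP-MoM method of Basu, Ray Choudhury, Paul and Das instead fills them one after another by $k$-means++ sampling without replacement, with the aim of making each one representative. In this article, we determine the limit of this partition. The scheme sorts the data by density. If the data have density $f$ on $\mathbb R^p$ and are sampled in proportion to the $r$-th power of distance, then the unused points have limiting density $(f^\alpha-c)_+^{1/\alpha}$, where $\alpha=r/(p+r)$ and the level $c$ rises as buckets are filled. Regions below the level are emptied completely, and no moment assumption is needed. We deduce the limit of the DP-MoM objective and of its minimizers. Among well-separated clusters, DP-MoM counts exactly those whose peak density exceeds an explicit threshold. It can therefore ignore diffuse contamination of any mass below one half, but it is in general inconsistent for the population DP-means solution.

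## 1 Introduction

Centroid-based clustering summarizes a dataset $X_1,\dots,X_n\in\mathbb R^p$ by a finite set $\Theta$ of centroids. Writing $d_\Theta(x)=\min_{\theta\in\Theta}\|x-\theta\|$, the $k$-means problem asks for a set of $k$ points minimizing
$$\frac1n\sum_{i=1}^n d_\Theta(X_i)^2 .$$
This formulation requires $k$ as an input, and a single distant observation can ruin the solution. DP-means (Kulis and Jordan, 2012) addresses the first difficulty with a penalty on the number of centroids. Median-of-Means methods (Klochkov et al., 2021; Paul et al., 2021; Brunet-Saumard et al., 2022) address the second. Basu et al. (2023) combine the two in DP-MoM.

One ingredient of DP-MoM is unusual. Its authors observe that an arbitrary partition into buckets may perform poorly. In their Section 3.4, they therefore draw the first bucket by $k$-means++ type seeding, delete it, draw the second bucket from what is left, and so on. Their analysis, like the other MoM analyses just cited, concerns buckets chosen independently of the data. This raises a basic question: *what do the seeded buckets contain, and what does DP-MoM estimate when it uses them?*

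The literature on $k$-means++ does not answer this. It studies a single run, through its approximation ratio (Arthur and Vassilvitskii, 2007; Makarychev et al., 2020; Reddy, 2026), its consistency for fixed $k$ (Kłopotek, 2017), or its speed on data obeying quantization scaling laws (Shah et al., 2026). Here a growing number of runs consume the whole sample, and each run alters the input of the next. The closest results in spirit are the continuum limits of nondominated sorting (Calder et al., 2014) and convex hull peeling (Calder and Smart, 2020). Those procedures remove extreme points, whereas a seeded bucket takes points from the entire remaining support.

In this article, we find the limit of the seeded partition in closed form. The buckets sweep upward through the level sets of the density, whose components are the clusters of Hartigan (1975). As a result, the median in DP-MoM discards a cluster according to its height. To our knowledge, no limit theorem for this partition was previously available.

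## 2 Background

### 2.1 Penalized Median-of-Means Clustering

Let $n=bL$, and let $B_1,\dots,B_L$ partition the data into buckets of size $b$. We write $P_{B_\ell}$ for the empirical distribution of $B_\ell$, and $\mu\phi=\int\phi\,d\mu$. For a penalty $\lambda>0$, the DP-MoM objective is
$$J_n(\Theta)=M_n(\Theta)+\lambda|\Theta|,\qquad M_n(\Theta)=\operatorname{median}\big(P_{B_1}d_\Theta^2,\dots,P_{B_L}d_\Theta^2\big),$$
where $\Theta$ ranges over nonempty finite subsets of $\mathbb R^p$. Any convention for the median may be used.

The usual robustness guarantees need more than half of the buckets to be free of outliers. Under a uniformly random partition, this restricts the proportion of outliers to $O(1/b)$.

### 2.2 Seeding by Distance

Fix $r>0$. In $D^r$ sampling, a first point is chosen uniformly. Each further point is chosen with probability proportional to the $r$-th power of its distance to the points already chosen. Standard $k$-means++ has $r=2$, and the description in Basu et al. (2023) corresponds to $r=1$. We treat every $r>0$.

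Large optimal quantizers of a density $f$ have point density proportional to $f^{p/(p+r)}$ (Zador, 1982; Graf and Luschgy, 2000). The same exponent appears below, although we use no result from that theory.

## 3 Median-of-Means with Seeded Buckets

### 3.1 Algorithm

> **Algorithm: seeded buckets** (Basu et al., 2023, Section 3.4).
> Set $S_0=\{X_1,\dots,X_n\}$. For $\ell=1,\dots,L$:
> 1. Draw $b$ points from $S_{\ell-1}$ by $D^r$ sampling, and call them $B_\ell$.
> 2. Set $S_\ell=S_{\ell-1}\setminus B_\ell$.

### 3.2 Problem Formulation

We want to describe $S_\ell$ and $B_\ell$ when $\ell/L\to t\in(0,1)$. For a uniformly continuous probability density $f$, put
$$\alpha=\frac r{p+r},\qquad \psi=f^\alpha,\qquad m(c)=\int(\psi-c)_+^{1/\alpha}.$$
Such an $f$ is bounded and vanishes at infinity. The function $m$ decreases continuously and strictly from $1$ to $0$ on $[0,\max\psi]$. Define the level $c_t$, the residual density $f_t$ and the probability measure $Q_t$ by
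$$m(c_t)=1-t,\qquad f_t=(\psi-c_t)_+^{1/\alpha},\qquad Q_t(dx)=\frac{f_t(x)^{1-\alpha}\,dx}{\int f_t^{1-\alpha}} .$$
For $t\in(0,1)$, the measure $Q_t$ has compact support.

These definitions have a simple motivation. Suppose a bucket drawn from a residual density $g$ has density proportional to $g^{1-\alpha}$. Then $\partial_tg\propto-g^{1-\alpha}$, so $g^\alpha$ falls at the same speed everywhere until it reaches zero.

The main obstacle to a proof is that each bucket roughens $g$ on the scale $b^{-1/p}$, which is the scale on which the next bucket operates. We must show that these irregularities do not build up over a growing number of runs.

## 4 Theoretical Analysis

Throughout, $p,r,\lambda$ and $f$ are fixed and $n\to\infty$.

**A1.** $X_1,\dots,X_n$ are i.i.d. from a distribution $P$ with a uniformly continuous density $f$.

**A2.** $n=bL$ and $\min(L,\,b,\,b^{r/p})\ge(\log n)^7$.

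Assumption A1 imposes no moment condition. Assumption A2 allows, for instance, $L\asymp n^a$ for any $a\in(0,1)$. Proofs are in the Supplementary Material.

### 4.1 Analysis of the Buckets

Let $W_2$ denote the quadratic Wasserstein distance.

**Theorem 4.1.** *Under A1–A2, fix $t\in(0,1)$ and let $\ell=\lceil tL\rceil$.*

*(a) For every bounded measurable $\phi$, $\ \frac1n\sum_{x\in S_\ell}\phi(x)\to\int\phi f_t$ in probability.*

*(b) For every $\epsilon>0$, with probability tending to one, $S_\ell\subset\{\psi>c_t-\epsilon\}$.*

*(c) $W_2(P_{B_\ell},Q_t)\to0$ in probability.*

Part (b) matters for clustering because the loss is unbounded, so one surviving point in the tail could dominate a bucket mean. It also lets us count the contaminated buckets.

**Corollary 4.1.** *Under A1–A2, for every nonempty open set $O$, the fraction of buckets containing no point of $O$ converges in probability to $m(\sup_O\psi)$.*

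**Remark 1.** Suppose $f=(1-\varepsilon)f^{\rm in}+\varepsilon\nu$, and let $O$ be the complement of the support of $f^{\rm in}$. The limit in Corollary 4.1 is at least
$$\int\Big(\big((1-\varepsilon)f^{\rm in}\big)^\alpha-\big(\varepsilon\|\nu\|_\infty\big)^\alpha\Big)_+^{1/\alpha},$$
which tends to $1-\varepsilon$ as $\|\nu\|_\infty\to0$. Thus, for every $\varepsilon<1/2$ and all sufficiently diffuse noise, a majority of the buckets avoid $O$. Under a uniformly random partition and A2, if $P(O)>0$, then *every* bucket meets $O$ with probability tending to one.

### 4.2 Asymptotic Properties: The Target of DP-MoM

Let $U$ be uniform on $(0,1)$, and define
$$M_\infty(\Theta)=\operatorname{median}\big(Q_U\,d_\Theta^2\big),\qquad J_\infty(\Theta)=M_\infty(\Theta)+\lambda|\Theta| .$$
We will see that this median is unique. For sets of equal size, let $\mathcal D(\Theta,\Theta')$ be the minimum, over bijections, of the largest distance between matched centroids. Put $\mathcal D=\infty$ if the sizes differ. Let $\widehat\Theta_n$ be any estimator with $J_n(\widehat\Theta_n)\le\inf J_n+o_P(1)$.

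**Theorem 4.2.** *Under A1–A2,*
$$\sup_\Theta\Big|\sqrt{M_n(\Theta)}-\sqrt{M_\infty(\Theta)}\Big|\overset{p}{\longrightarrow}0,$$
*where the supremum is over all nonempty finite sets. Moreover, $J_\infty$ attains its minimum, and*
$$\inf_{\Theta^*\in\operatorname{argmin}J_\infty}\mathcal D(\widehat\Theta_n,\Theta^*)\overset{p}{\longrightarrow}0 .$$

No bound on the number or the norms of the centroids is assumed. For separated clusters, the selected number is explicit.

**Corollary 4.2.** *Let $\varphi_1,\dots,\varphi_K\ge0$ be continuous, nonzero and compactly supported, with total integral one. Define $c_*$ and $\mathcal I$ by*
$$\sum_{j=1}^K\int(\varphi_j^\alpha-c_*)_+^{1/\alpha}=\frac12,\qquad \mathcal I=\{j:\max\varphi_j^\alpha>c_*\}.$$
*Suppose that no $\max\varphi_j^\alpha$ equals $c_*$, that each $\varphi_j$ with $j\in\mathcal I$ is supported in $\{\|x\|\le R\}$, and that $\lambda>R^2$. There are constants $R',\Delta_0$ with the following property.*

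*If $f=\sum_j\varphi_j(\cdot-z_j)$ with $\min_{i\ne j}\|z_i-z_j\|\ge\Delta_0$, then under A1–A2, with probability tending to one, $\widehat\Theta_n$ has exactly $|\mathcal I|$ centroids, one within $R'$ of each $z_j$ with $j\in\mathcal I$. In contrast, every minimizer of the population DP-means objective $Pd_\Theta^2+\lambda|\Theta|$ has at least $K$ centroids.*

**Remark 2.** The tallest component belongs to $\mathcal I$, however small its mass. A component of any mass below $1/2$ is excluded from $\mathcal I$ if it is flat enough, since the other components alone then keep $c_*$ bounded away from zero.

## 5 Examples

### 5.1 Two Clusters in the Plane

Let $p=2$, and let $\varphi_j$ be proportional to $(1-\|x\|^2/R_j^2)_+^{1/\alpha}$ with mass $w_j$, for $j=1,2$. If $A_j=\max\varphi_j^\alpha$, a change of scale gives
$$\int(\varphi_j^\alpha-c)_+^{1/\alpha}=w_j(1-c/A_j)_+^{1+1/\alpha}.$$
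Hence $A_2<c_*$ exactly when
$$w_1\Big(1-\Big(\frac{w_2R_1^2}{w_1R_2^2}\Big)^\alpha\Big)_+^{1+1/\alpha}>\frac12 .$$

Take $r=2$, $w_2=0.2$ and $R_2=4R_1$. The left side is $0.8\,(7/8)^3>1/2$. For any $\lambda>R_1^2$ and any sufficiently large separation, DP-MoM therefore gives no centroid to a cluster holding a fifth of the data. For $r=1$, the same happens with $R_2=16R_1$.

### 5.2 Heavy Tails

For standard Cauchy data and $r=1$, the measure $Q_t$ is supported on $[-R_t,R_t]$, where
$$\arctan R_t-\frac{2\operatorname{arsinh}R_t}{\sqrt{1+R_t^2}}+\frac{R_t}{1+R_t^2}=\frac\pi2(1-t).$$
Here $R_{1/2}\approx6.5$. With probability tending to one, every point in the second half of the buckets lies in $[-7,7]$. For fixed $\Theta$, the value $M_n(\Theta)$ has a finite limit, whereas it diverges under a uniformly random partition.

## 6 Discussion

We have shown that successive $k$-means++ buckets are not copies of the population. They follow an explicit family of distributions supported on shrinking level sets. This gives DP-MoM a resistance to diffuse noise that large random buckets lack, and it also changes the quantity being estimated.

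Our results have several limits. They concern minimizers of the objective rather than the iterates of a particular solver, and they give no convergence rate. They do not cover bounded bucket size or outliers placed by an adversary who sees the sample. Finding the rate in Theorem 4.1 would show how the remaining points compare with standard estimators of density level sets.

## References

- Arthur, D. and Vassilvitskii, S. (2007). k-means++: The advantages of careful seeding. *SODA*.
- Basu, S., Ray Choudhury, J., Paul, D. and Das, S. (2023). Dirichlet process-based robust clustering using the median-of-means estimator. arXiv:2311.15384.
- Brunet-Saumard, C., Genetay, E. and Saumard, A. (2022). K-bMOM: A robust Lloyd-type clustering algorithm based on bootstrap median-of-means. *Comput. Statist. Data Anal.* 167.
- Calder, J., Esedoğlu, S. and Hero, A. O. (2014). A Hamilton–Jacobi equation for the continuum limit of nondominated sorting. *SIAM J. Math. Anal.* 46.
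- Calder, J. and Smart, C. K. (2020). The limit shape of convex hull peeling. *Duke Math. J.* 169.
- Ferrari, P. A., Fernández, R. and Garcia, N. L. (2002). Perfect simulation for interacting point processes, loss networks and Ising models. *Stochastic Process. Appl.* 102.
- Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.
- Hartigan, J. A. (1975). *Clustering Algorithms*. Wiley.
- Klochkov, Y., Kroshnin, A. and Zhivotovskiy, N. (2021). Robust k-means clustering for distributions with two moments. *Ann. Statist.* 49.
- Kłopotek, M. A. (2017). On the consistency of k-means++ algorithm. arXiv:1702.06120.
- Kulis, B. and Jordan, M. I. (2012). Revisiting k-means: New algorithms via Bayesian nonparametrics. *ICML*.
- Makarychev, K., Reddy, A. and Shan, L. (2020). Improved guarantees for k-means++ and k-means++ parallel. *NeurIPS*.
- Paul, D., Chakraborty, S., Das, S. and Xu, J. (2021). Uniform concentration bounds toward a unified framework for robust clustering. *NeurIPS*.
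- Penrose, M. D. and Yukich, J. E. (2002). Limit theory for random sequential packing and deposition. *Ann. Appl. Probab.* 12.
- Reddy, A. (2026). The exact approximation ratio of k-means++. arXiv:2611.14573.
- Shah, P., Agrawal, S. and Jaiswal, R. (2026). Fast k-means seeding under the manifold hypothesis. arXiv:2602.01104.
- Wormald, N. C. (1995). Differential equations for random processes and random graphs. *Ann. Appl. Probab.* 5.
- Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* 28.

---

# Supplementary Material

## A Proofs of Results in Section 4

The proofs adapt four known techniques: exponential clocks for $k$-means++ (Makarychev et al., 2020), chain counting for sequential packing (Penrose and Yukich, 2002), clans of ancestors (Ferrari et al., 2002), and the differential equation method (Wormald, 1995).

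An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. Our bounds of this kind are uniform in their parameters, so we may intersect polynomially many such events. We write $\mathbb B(x,h)$ for a closed ball, and $C,c$ for positive constants independent of $n$. Put
$$\beta=\frac1{p+r},\qquad T=b^{1+r/p},\qquad\text{so that}\quad T^{1-\alpha}=b,\quad T^\alpha=b^{r/p},\quad T^\beta=b^{1/p}.$$

### A.1 Preliminaries

**Poissonization.** Let the data be a Poisson process of intensity $nf$, with $N$ points. Let $D_s(x)$ be the distance from $x$ to the current bucket at time $s$, with $D_s\equiv1$ while that bucket is empty. Each remaining point $x$ enters the bucket at rate $(T/n)D_s(x)^r$. A new bucket starts once $b$ points have entered. Conditionally on $N=n$, this produces the partition of Section 3.1.

Call $(T/n)\int D_s(x)^r\,ds$ the *hazard* at $x$ over the period of integration. Given the times and locations of the entries so far, the remaining points form a Poisson process of intensity $ng$, where
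$$g=f\cdot\exp(-\text{hazard so far}).$$
To see this, note that $D$ is fixed between entries, and give each remaining point an exponential clock. The pairs (location, ringing time) form a Poisson process. Conditioning on the first ring leaves a Poisson process at later times. Memorylessness and induction over entries give the claim.

Let $\mathcal F_\ell$ be the history of the first $\ell$ buckets, $g_\ell$ the function $g$ at their end, and $\tau_\ell$ the duration of bucket $\ell$. Given $\mathcal F_\ell$, the number $N-\ell b$ is Poisson with mean $n\int g_\ell$. For fixed $t_1<1$, Poisson concentration therefore gives, w.o.p.,
$$\int g_\ell=1-\ell/L+O(n^{-1/3})\qquad\text{for all }\ell\le t_1L.\tag{1}$$

Two facts transfer results back to $N=n$.

- Since $\mathbb P(N=n)\ge cn^{-1/2}$, an event holding w.o.p. still does so after conditioning.
- For $\ell\le t_1L$, we have $\mathbb P(N=n\mid\mathcal F_\ell)\le\sup_\mu\mathbb P(\mathrm{Poi}(\mu)=n-\ell b)\le Cn^{-1/2}$. So conditioning increases the probability of an event in $\mathcal F_\ell$ by at most a constant factor.

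We work in the Poisson model until the end of Section A.6.

**Runs.** Entries have stochastic intensity $TgD^r$, so a bucket started from $g$ can be generated as follows. Let $\Pi$ be a Poisson process of *marks* $(y,s,\rho,v)\in\mathbb R^p\times(0,\infty)^3$ with intensity $T\,dy\,ds\,d(\rho^r)\,dv$. We call $y,s,\rho$ the location, time and radius of the mark, and $\mathbb B(y,\rho)$ its ball. Accept a mark if
$$\rho<D_{s-}(y)\quad\text{and}\quad v\le g_{[s]}(y):=g(y)\exp\Big(-\frac Tn\int_0^sD_{s'}(y)^r\,ds'\Big).$$
We let this *run* continue indefinitely. The bucket consists of the first $b$ accepted locations, and $\tau$ is the time of the $b$-th acceptance.

We often use the following inequality. If a counting process $\mathsf N$ has continuous compensator $\mathsf A$, then with probability at least $1-2e^{-z/2}$,
$$\mathsf N_s\le2\mathsf A_s+z\quad\text{and}\quad \mathsf A_s\le2\mathsf N_s+z\qquad\text{for all }s.\tag{2}$$
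This is the maximal inequality for the supermartingales $\exp(\pm\mathsf N-(e^{\pm1}-1)\mathsf A)$.

Fix $t_1<1$ and put $m_0=(1-t_1)/2$. Call $g$ *admissible* if $0\le g\le f$ and $\int g\ge m_0$.

**Lemma A.1.** *There are constants $c_1,\Lambda$ such that, in a run from an admissible $g$, w.o.p. the acceptance rate is at least $c_1b$ until the $2b$-th acceptance, and $\tau\le\Lambda$.*

*Proof.* The number of acceptances has compensator $n\int(g-g_{[s]})$. By (2) with $z=b$, this is w.o.p. at most $5b=o(n)$ until the $2b$-th acceptance. So $\int g_{[s]}\ge2m_0/3$ until then.

For $h=cb^{-1/p}$ with $c$ small, any $2b$ balls of radius $h$ carry mass at most $m_0/3$. The rate is therefore at least $Th^rm_0/3=c_1b$. It follows that $c_1b\tau\le5b$. ∎

Next, let $\square$ be a cube of side $h$, and let $\mathsf A_\square$ be the total compensator of the first acceptance in $\square$. Then $\mathbb E\mathsf A_\square\le1$, and $\mathsf A_\square$ has an exponential tail by (2).

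If $x\in\square$ and $D_s(x)>2\sqrt p\,h$, then $\square$ has not been hit and $D_s\ge D_s(x)/2$ on $\square$. Hence, as long as $g_{[\sigma]}\ge a$ on $\square$,
$$\sup_{x\in\square}\ T\int_0^\sigma D_s(x)^r\,ds\le T\sigma(2\sqrt p\,h)^r+\frac{2^r\mathsf A_\square}{ah^p}.\tag{3}$$

**Lemma A.2.** *Fix $a>0$, and let $\square$ have side $b^{-1/p}$.*

*(i) In a run from $g$ with $g\ge a$ on $\square$, w.o.p. the hazard up to time $\Lambda$ is at most $C(1+\mathsf A_\square)/L\le C\log^2n/L$ throughout $\square$.*

*(ii) Let $0\le\ell-j=o(L)$. W.o.p., if $g_j\ge a$ on $\square$ and $\tau_{j+1},\dots,\tau_\ell\le\Lambda$, then the hazard during these buckets is at most $C(\ell-j+\log^2n)/L$ throughout $\square$.*

*Proof.* Apply (3) until the hazard first reaches $\log 2$ somewhere in $\square$. For (ii), the sum of the variables $\mathsf A_\square$ over these buckets is w.o.p. at most $2(\ell-j)+\log^2n$, by (2). The resulting bounds are $o(1)$, so the hazard never reaches $\log2$. ∎

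### A.2 A Scale-Invariant Run

In this subsection, $\Pi$ has intensity $dy\,ds\,d(\rho^r)\,dv$ and is restricted to $v\le2$. Its law is invariant under translations and under the scalings
$$(y,s,\rho,v)\mapsto(\mu^{-\beta}y,\ \mu s,\ \mu^{-\beta}\rho,\ v),\qquad\mu>0.\tag{4}$$
Define
$$\bar D_s(y)=\min\big\{\|y-y'\|+\rho':\ (y',s',\rho',v')\in\Pi,\ s/2<s'<s,\ v'\le1/2\big\}.$$
Then $\mathbb P(\bar D_s(y)>z)=\exp(-c_0sz^{p+r})$ for a constant $c_0>0$.

Call a mark *live* if $\rho<\bar D_s(y)$. By Mecke's formula, live marks have intensity $2\exp(-c_0s\rho^{p+r})\,dy\,ds\,d(\rho^r)$. Per unit volume, the expected number of live marks is therefore
$$Cs^{1-\alpha}\ \text{ up to time }s,\qquad\text{and}\qquad Cz^{-p}\ \text{ with radius above }z\text{, over all times}.\tag{5}$$
A *parent* of a live mark is an earlier live mark located in its ball. *Ancestors* are obtained by iterating this relation.

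**Lemma A.3.** *Fix $0<s'<s''$ and let $\gamma=1/(p+r+2)$. Call a mark $z$-small if $\|y\|\le2z$, $s\in[s',s'']$ and $\rho\le z^\gamma$. Let $\mathcal E_z$ be the event that:*

1. *$\bar D_s(y)\le z^\gamma$ whenever $\|y\|\le2z$ and $s\in[s',s'']$;*
2. *there are at most $z^{p+r}$ marks that are $z$-small;*
3. *no sequence of $k_z=\lfloor z^{1-\gamma}/4\rfloor$ such marks has strictly monotone times and consecutive distances at most $z^\gamma$.*

*Then $\mathbb P(\mathcal E_z^c)\le C\exp(-z^c)$.*

*Proof.* Divide space into cubes of diameter $z^\gamma/2$, and divide $[s'/2,s'']$ into equal intervals of length at most $s'/5$. Each of the $O(z^p)$ relevant cells contains a mark with $\rho\le z^\gamma/2$ and $v\le1/2$, except with probability $\exp(-cz^{\gamma(p+r)})$. This gives property 1.

The count in property 2 is Poisson with mean $Cz^{p+\gamma r}=o(z^{p+r})$. For property 3, the expected number of sequences is at most
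$$Cz^p\,\frac{(Cz^{\gamma(p+r)})^{k_z}}{k_z!}\le Cz^p(Cz^{-\gamma})^{k_z},$$
since $\gamma(p+r)=1-2\gamma$. ∎

Let $Z_0=1+\bar D_1(0)$. The *clan* $\mathcal C_1$ consists of the live marks in $\mathbb B(0,Z_0)\times(0,1]$ and all their ancestors. Define $\mathcal C_s$ by the scaling (4).

**Lemma A.4.** *All moments of $|\mathcal C_1|$ are finite.*

*Proof.* For $j\in\mathbb Z$, put $s_j=2^{-j(p+r)}$ and call the time interval $(s_{j+1},s_j]$ *slab $j$*. The live marks of slab $j$ depend only on $\Pi$ in slabs $j$ and $j+1$. With lengths measured in units of $2^j$, these configurations form a stationary sequence.

*Step 1: the width of the clan.* Let $R_j\ge1$ be the least integer such that, for every integer $z\ge R_j$:

- slab $j$ has at most $z^{p+r}$ live marks in $\mathbb B(0,2^jz)$;
- every chain of parents within slab $j$ that starts in $\mathbb B(0,2^jz)$ has all its balls inside $\mathbb B(0,\frac32 2^jz)$.

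Both properties follow from the rescaled event $\mathcal E_z$, so $R_j$ has all moments.

Set $Z_{j+1}=\frac34(Z_j+R_j)$ for $j\ge0$. By induction, $\mathbb B(0,2^jZ_j)$ contains $\mathbb B(0,Z_0)$ and the balls of all clan members in slabs $0,\dots,j-1$. Also
$$Z_j=(3/4)^jZ_0+\sum_{i=1}^j(3/4)^iR_{j-i},$$
so each moment of $Z_j$ is bounded uniformly in $j$. The clan members in slab $j$ lie in $\mathbb B(0,2^{j+1}Z_{j+1})$, so there are at most $(2Z_{j+1}+R_j)^{p+r}$ of them.

By the Minkowski and Cauchy–Schwarz inequalities, it now suffices to prove
$$\mathbb P(\mathcal C_1\text{ meets a slab of index}>4k^2+k)\le Ce^{-ck}.\tag{6}$$

*Step 2: an event that stops the clan.* Put $\Sigma=\sum_{i\ge1}(3/4)^iR_{-i}$, and choose $A$ with $\mathbb P(\Sigma\le A)>0$. Let $V_j=\mathbb B(0,2^j(A+2))\times(0,s_j]$. We claim that
$$q:=\mathbb P(\Sigma\le A,\ \text{and no live mark in }V_0\text{ has a parent})>0 .$$

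By (5), $V_0$ contains finitely many live marks. So there is $\rho_0$ such that, with positive probability, $\Sigma\le A$ and all these marks have radius at most $\rho_0$. Let $F$ be the finite set of all marks in $V_0$ with radius at most $\rho_0$. Resample their radii independently from the law proportional to $d(\rho^r)$ on $(0,\rho_0]$. This preserves the law of $\Pi$.

With positive conditional probability, each new radius is smaller than the old one, and also smaller than the distance from its mark to every other mark that belongs to $F$ or was live at a time $\le1$. In that case $\bar D$ does not increase anywhere, so no mark outside $F$ becomes live. Hence $\Sigma$ does not increase, every live mark in $V_0$ belongs to $F$, and none of them has a parent. This proves the claim.

*Step 3: independent trials.* Fix $k\ge1$. Call $j$ a *success* if $\sum_{i=1}^k(3/4)^iR_{j-i}\le A$ and no live mark of $V_j$ in slabs $j,\dots,j+k$ has a parent in those slabs. This event has probability at least $q$, and it depends only on slabs $j-k,\dots,j+k+1$. Thus one of $j=4k,8k,\dots,4k^2$ is a success, except with probability at most $(1-q)^k$.

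By Markov's inequality and (5), except with probability $Cke^{-ck}$, all these $j$ satisfy:

- $(3/4)^jZ_0+\sum_{i>k}(3/4)^iR_{j-i}\le2$;
- no live mark in $V_j$ has radius above $2^{j+k/2}$;
- no live mark in a slab of index above $j+k$ lies in $\mathbb B(0,2^j(A+2+2^{k/2}))$.

In each of the last two conditions, the expected number of offending marks is $O(2^{-kp/2})$.

At a success $j$, we then have $Z_j\le A+2$, and every live mark in $V_j$ lies in slabs $j,\dots,j+k$ and has no parent. Every clan member with time at most $s_j$ lies in $V_j$ or is an ancestor of a mark in $V_j$. This proves (6). ∎

By translation and scaling, almost surely every live mark has finitely many ancestors. We may therefore define the *ideal run* recursively: a mark is accepted if it is live, has $v\le1$, and has no accepted parent. Let $D_s^*$ be the distance to the marks accepted by time $s$.

The ball of any mark with $v\le1/2$ contains a mark accepted no later than it. This is immediate if the mark is live. Otherwise its ball contains the ball of an earlier mark with $v\le1/2$, and we repeat the argument. The repetition stops because only finitely many earlier marks have their balls inside a given ball.

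Consequently $D_s^*\le\bar D_s$. Put $Y^*(\sigma)=\int_0^\sigma D_s^*(0)^r\,ds$. By (4) and Minkowski's inequality, $Y^*(\sigma)\in L^2$ and
$$\mathbb EY^*(\sigma)=\kappa\sigma^{1-\alpha}$$
for a constant $\kappa=\kappa(p,r)$. It is positive because $D_1^*(0)>0$ almost surely.

### A.3 Stability of One Bucket

Fix $a_0>0$ and put $\varrho_n=b^{-1/p}\log b$. Consider a run from an admissible $g$, and a point $x$ such that
$$a:=g(x)\ge a_0,\qquad |g/a-1|\le\delta\le1/8\ \text{ on }\mathbb B(x,\varrho_n).\tag{7}$$
In *local units*, we move $x$ to the origin, multiply lengths by $(aT)^\beta$ and divide $v$ by $a$. The marks then have the intensity of Section A.2, and those with $v\le2$ define a copy $Y_x^*$ of $Y^*$.

Let $Y_x(\sigma)=\int_0^\sigma D_s(0)^r\,ds$ for the actual run, in local units. The hazard at $x$ up to time $\sigma$ is
$$\frac{Y_x(\sigma)}{L\,g(x)^\alpha}.\tag{8}$$
Put $\widehat Y_x=\min(Y_x,\log^2n)$. By Lemma A.2(i), $\widehat Y_x=Y_x$ on $[0,\Lambda]$ w.o.p., and $\widehat Y_x(\Lambda)$ is bounded in $L^2$.

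**Proposition A.5.** *Uniformly over $g,x,\delta$ satisfying (7):*

*(a) $\ \mathbb E\sup_{\sigma\le\Lambda}|\widehat Y_x(\sigma)-Y_x^*(\sigma)|\le C\delta+o(1)$.*

*(b) $\ \big|\mathbb E\big[\widehat Y_x(\tau\wedge\Lambda)-\kappa(\tau\wedge\Lambda)^{1-\alpha}\big]\big|\le C\delta+o(1)$.*

The linear dependence on $\delta$ is what will prevent errors from building up.

*Proof of (a).* We argue along an arbitrary sequence of triples $(g,x,\delta)$ and drop the subscript $x$.

Let $\zeta$ be the first time that the hazard reaches $L^{-1/2}$ somewhere in $\mathbb B(x,\varrho_n/2)$. By Lemma A.2(i), $\zeta>\Lambda$ w.o.p. Before $\zeta$, we have
$$|g_{[s]}/a-1|\le\delta':=\delta+L^{-1/2}\le1/4$$
on this ball. From now on we use local units, in which its radius tends to infinity.

Fix $Z,\epsilon>0$. Inequality (3), for cubes of local side $\epsilon^{-\beta}$, gives for large $n$
$$\sup_{\|y\|\le Z}\mathbb E\int_0^{\epsilon\wedge\zeta}D_s(y)^r\,ds\le C\epsilon^{1-\alpha}.\tag{9}$$
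So the probability of an acceptance in $\mathbb B(0,Z)$ before time $\epsilon$ is at most $CZ^p\epsilon^{1-\alpha}+o(1)$.

With probability tending to one, we also have
$$D_{s-}(y)\le\bar D_s(y)\qquad\text{for }\|y\|\le Z,\ \epsilon\le s\le\Lambda.\tag{10}$$
Indeed, the bucket is nonempty at time $\epsilon/2$ with probability tending to one. By Lemma A.3, the marks $(y',s',\rho',v')$ attaining $\bar D_s(y)$ lie, with probability tending to one, where $g_{[s']}/a\ge1/2$. Such a mark is either accepted or already has an accepted point within $\rho'$ of $y'$. This gives (10).

Now fix $s\in(0,\Lambda]$. Choose $Z$ large, and then $\epsilon$ small. By Lemma A.4, (9) and (10), the following hold with probability arbitrarily close to one for large $n$:

- $D_s(0)\le\bar D_s(0)$;
- $\mathbb B(0,Z)$ contains $\mathbb B(0,\bar D_s(0))$ and all balls of $\mathcal C_s$;
- every mark in $\mathbb B(0,Z)$ accepted by time $s$ is live.

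Call a mark *doubtful* if $|v-1|\le\delta'$. Suppose the three properties hold and $\mathcal C_s$ has no doubtful mark. Induction in time over $\mathcal C_s$ shows that the actual and ideal runs accept the same members of $\mathcal C_s$. Thus $D_s(0)=D_s^*(0)$. It follows that, with probability tending to one,
$$|D_s(0)^r-D_s^*(0)^r|\le\xi_s:=\bar D_s(0)^r\,\mathbf 1\{\mathcal C_s\text{ has a doubtful mark}\}.\tag{11}$$

Both $\bar D$ and $\mathcal C_s$ depend on the coordinates $v$ only through the indicators $\mathbf 1\{v\le1/2\}$. Given these indicators and the other coordinates, each mark is doubtful with probability at most $4\delta'/3$. By Lemma A.4 and scaling,
$$\mathbb E\xi_s\le\tfrac43\delta'\,\mathbb E\big[\bar D_s(0)^r|\mathcal C_s|\big]=C\delta's^{-\alpha}.$$

By Fubini's theorem, the set of $s\in[\epsilon,\Lambda]$ where (11) fails has measure $o_P(1)$. On this interval, both distances are at most $\bar D_\epsilon(0)$ with probability tending to one. The integrals over $[0,\epsilon]$ are controlled by (9) and by $\mathbb EY^*(\epsilon)=\kappa\epsilon^{1-\alpha}$. Letting $\epsilon\to0$, we obtain
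$$\Big(\sup_{\sigma\le\Lambda}|\widehat Y(\sigma)-Y^*(\sigma)|-\int_0^\Lambda\xi_s\,ds\Big)_+\overset p\longrightarrow0 .$$
This variable is bounded in $L^2$, so its mean tends to zero. This proves (a).

*Proof of (b).* The duration $\tau$ depends on the whole run, including regions where nothing is known about $g$. We show that it is insensitive to the marks near $x$.

Let $\mathcal W=\{\|y\|\le w,\ 1/w\le s\le\Lambda,\ \rho\le w,\ v\le2\}$, and put
$$Y^w(\sigma)=\int_0^\sigma\mathbb E[D_s^*(0)^r\mid\Pi\cap\mathcal W]\,ds .$$
By martingale convergence and dominated convergence,
$$\mathbb E\sup_{\sigma\le\Lambda}|Y^w(\sigma)-Y^*(\sigma)|\to0\qquad(w\to\infty).\tag{12}$$

Fix $w$. Let $\Pi'$ be obtained from $\Pi$ by independently resampling $\mathcal W$, and let $\tau'$ be the corresponding duration. Then $\tau'$ has the law of $\tau$ and is independent of $Y^w$, so
$$\mathbb EY^w(\tau'\wedge\Lambda)=\kappa\,\mathbb E(\tau\wedge\Lambda)^{1-\alpha}.$$
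The process $Y^w$ is continuous, increasing and integrable, and its law does not depend on $n$. By (a) and (12), it therefore suffices to prove that $\tau-\tau'\to0$ in probability.

Fix a large $z\ge w$. Suppose that $\mathcal E_z$, for the interval $[1/w,\Lambda]$, holds for both $\Pi$ and $\Pi'$. By (10), we may also suppose that $D_{s-}\le z^\gamma$ on $\mathbb B(0,2z)\times[1/w,\Lambda]$ in both runs, and that $\zeta>\Lambda$ in both.

Call a mark *discordant* if it is accepted by time $\Lambda$ in exactly one run. We show by induction in time that all discordant marks lie in $\mathbb B(0,3z/2)$. There are none before time $1/w$, and the claim is clear for marks in $\mathcal W$.

Consider a discordant mark outside $\mathcal W$, at location $y$. The acceptance rule depends only on the mark and the history of $D(y)$, so these histories differ. Hence, at an earlier time and in one of the runs, the nearest accepted point to $y$ was a discordant mark, at some $y_0\in\mathbb B(0,3z/2)$.

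If $\|y\|>2z$, the Voronoi cell of $y_0$, being convex, would meet the sphere of radius $2z$ at distance at least $z/2>z^\gamma$ from $y_0$. This is impossible. So $\|y\|\le2z$, $\|y-y_0\|\le z^\gamma$, and the mark is $z$-small. Tracing back until we first reach $\mathcal W$ gives a chain of $z$-small marks lying entirely in $\Pi$ or entirely in $\Pi'$. By property 3 of $\mathcal E_z$, we get $\|y\|\le5z/4$. This completes the induction.

All discordant marks are thus $z$-small, so there are at most $M=\lceil2z^{p+r}\rceil$ of them. On the event $\tau,\tau'\le\Lambda$, both durations therefore lie between the $(b-M)$-th and the $(b+M+1)$-th acceptance times of the first run. By Lemma A.1, this gap is $O_P(M/b)$. Letting $n\to\infty$ and then $z\to\infty$ finishes the proof. ∎

### A.4 Proof of Theorem 4.1(a)

Take $t_1\in(t,1)$. All bucket indices in this subsection are at most $t_1L$. Put
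$$u_\ell=g_\ell^\alpha,\qquad\Gamma_\ell=\frac{\alpha\kappa}L\sum_{j\le\ell}(\tau_j\wedge\Lambda)^{1-\alpha},\qquad e_\ell=u_\ell-\psi+\Gamma_\ell .$$
We prove that, for every $\epsilon>0$, w.o.p.
$$\max_{\ell\le t_1L}\Big(\|g_\ell-f_{\ell/L}\|_\infty+\|g_\ell-f_{\ell/L}\|_1+|\Gamma_\ell-c_{\ell/L}|\Big)\le\epsilon .\tag{13}$$
Given $\mathcal F_\ell$, the set $S_\ell$ is Poisson with intensity $ng_\ell$. So (13) and Poisson concentration give part (a), with any fixed error tolerance holding w.o.p.

Fix $\eta>0$, and define
$$U_\ell=\{\psi\ge\Gamma_\ell+\eta(1+\ell/L)\},\qquad E_\ell=\max_{j\le\ell}\ \sup_{U_j}|e_j| ,$$
with $\sup_\emptyset=0$. The sets $U_\ell$ are compact and decreasing, and $E_0=0$.

*Step 1: checking (7).* Let $\omega$ be the modulus of continuity of $\psi$. Choose integers $\Delta=o(L)$ with $\eta\Delta/L\ge\omega(2\varrho_n)$, and put $a_0=(\eta/2)^{1/\alpha}$.

We work on the event that every $g_\ell$ is admissible, every $\tau_\ell\le\Lambda$, and Lemma A.2(ii) holds with $a=a_0$ for all $\ell-j\le\Delta$ and all grid cubes of side $b^{-1/p}$ meeting $\{\psi\ge\eta/2\}$. This event holds w.o.p.

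Suppose $x\in U_\ell$ and $E_\ell\le\eta/2$. Put $j=\max(\ell-\Delta,0)$. If $j>0$, then $\mathbb B(x,2\varrho_n)\subset U_j$. If $j=0$, then $e_j=0$. In both cases, $|e_j|\le E_\ell$ and $u_j\ge\eta/2$ on that ball.

Lemma A.2(ii) now gives $|u_\ell-u_j|=o(1)$ on $\mathbb B(x,\varrho_n)$. So $u_\ell$ oscillates there by at most $2E_\ell+o(1)$. Hence there are constants $e_*,C_1>0$ and a deterministic sequence $\epsilon_n\to0$ such that $x\in U_\ell$ and $E_\ell\le e_*$ imply the $\mathcal F_\ell$-measurable event
$$\mathcal V_\ell(x)=\{g_\ell\text{ is admissible and satisfies (7) at }x\text{ with }\delta=C_1(E_\ell+\epsilon_n)\}.$$

*Step 2: the error at a fixed point.* On $\mathcal V_j(x)$, let $\Xi_{j+1}$ be the value of $\widehat Y_x(\tau\wedge\Lambda)-\kappa(\tau\wedge\Lambda)^{1-\alpha}$ for bucket $j+1$. Otherwise put $\Xi_{j+1}=0$. By Proposition A.5(b),
$$|\Xi_{j+1}|\le C\log^2n,\qquad|\mathbb E[\Xi_{j+1}\mid\mathcal F_j]|\le CE_j+o(1).$$
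Since $L\ge\log^7n$, Azuma's inequality shows that w.o.p. all partial sums of $\Xi_{j+1}-\mathbb E[\Xi_{j+1}\mid\mathcal F_j]$ are at most $L/\sqrt{\log n}$ in absolute value.

On $\mathcal V_j(x)$, formula (8) gives, w.o.p.,
$$u_{j+1}(x)=u_j(x)\exp\Big(-\frac{\alpha Y_x(\tau_{j+1})}{Lu_j(x)}\Big)=u_j(x)-\frac\alpha LY_x(\tau_{j+1})+O\Big(\frac{\log^4n}{L^2}\Big).$$
Thus $e_{j+1}(x)-e_j(x)=-\alpha\Xi_{j+1}/L+O(\log^4n/L^2)$. Summing, we find that w.o.p., whenever $x\in U_\ell$ and $E_{\ell-1}\le e_*$,
$$|e_\ell(x)|\le o(1)+\frac CL\sum_{j<\ell}E_j .\tag{14}$$

*Step 3: all points at once.* Cover $U_0$ by polynomially many closed cubes of diameter $n^{-4}$, and choose in each a point maximizing $\psi$. W.o.p., (14) holds at all chosen points. If $y\in U_\ell$, then the chosen point $x$ of its cube also lies in $U_\ell$. At all times,
$$D(y)^r\le(1+n^{-2})^rD(x)^r+(2n^{-2})^r,$$
and the same holds with $x$ and $y$ exchanged.

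The total time is at most $\Lambda L$, and $TL/n=b^{r/p}\le n^r$. So the total hazards at $x$ and $y$ agree up to a factor $1+o(1)$ and an additive $o(1)$. This gives $e_\ell(y)=e_\ell(x)+o(1)$, and (14) extends to all of $U_\ell$. The discrete Gronwall inequality and induction on $\ell$ yield $\max_\ell E_\ell=o(1)$ w.o.p.

*Step 4: identifying the level.* If $x\notin U_\ell$, then $(\psi(x)-\Gamma_\ell)_+\le2\eta$. We also have $u_\ell(x)\le2\eta+o(1)$. This is clear if $x\notin U_0$. Otherwise, let $j$ be the last index with $x\in U_j$. Then
$$u_\ell(x)\le u_j(x)\le\psi(x)-\Gamma_{j+1}+o(1)\le2\eta+o(1).$$
So, for every $\eta>0$, w.o.p. $\max_\ell\|u_\ell-(\psi-\Gamma_\ell)_+\|_\infty\le3\eta$.

The functions $g_\ell$ and $(\psi-\Gamma_\ell)_+^{1/\alpha}$ are thus uniformly close, and both lie between $0$ and $f$. Since $\int\min(f,\eta')\to0$ as $\eta'\to0$, they are also close in $L^1$. By (1), $m(\Gamma_\ell)$ is then arbitrarily close to $1-\ell/L$. Uniform continuity of $m^{-1}$ gives (13). ∎

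### A.5 Proof of Theorem 4.1(b)

*Step 1: a lower bound on the hazard.* Fix $x$ and $a\ge1/T$. Put $h=(aT)^{-\beta}\le1$ and $\mathbb B=\mathbb B(x,h)$. Let $H$ be the hazard at $x$ during buckets $i+1,\dots,j$.

Until the current bucket meets $\mathbb B$, we have $D(x)\ge h$, and $D\le2D(x)$ on $\mathbb B$. This has two consequences:

- the buckets that miss $\mathbb B$ have total duration at most $nH/(Th^r)=La^\alpha H$;
- the number of buckets that meet $\mathbb B$ has compensator at most $2^rnH\int_{\mathbb B}g_i$.

Note that $nah^p=La^\alpha$. Apply (2) with $z=\log^3n$. Except with probability $2L\exp(-\frac12\log^3n)$, the following holds for all $i<j$: if $\tau_{i+1},\dots,\tau_j\le\Lambda$ and the average of $g_i$ over $\mathbb B$ is at most $2a$, then
$$\sum_{i<k\le j}\tau_k\le C_2La^\alpha H+\Lambda\log^3n .\tag{15}$$
Here $C_2$ depends only on $p,r,\Lambda$.

*Step 2: a schedule of stages.* Let $F=\{\psi\le c_t-\epsilon\}$. Choose $t'\in(0,t)$ with $c_{t'}>c_t-\epsilon/2$, and put $\ell_0=\lceil t'L\rceil$. Choose $h_*\in(0,1)$ so that the closed $h_*$-neighbourhood of $F$ lies in $\{\psi\le c_{t'}\}$.

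For a small constant $a_0$, let $G\in\mathcal F_\ell$ be the event that
$$g_{\ell_0}\le a_0\text{ on }\{\psi\le c_{t'}\},\qquad\max_{k\le\ell}\tau_k\le\Lambda,\qquad\sum_{\ell_0<k\le\ell}\tau_k\ge c_2L .$$
By (13), $\Gamma_\ell-\Gamma_{\ell_0}\ge(c_t-c_{t'})/2$ w.o.p. Also $\sum\tau_k^{1-\alpha}\le L^\alpha(\sum\tau_k)^{1-\alpha}$ by Hölder's inequality. So $G$ holds w.o.p. for some $c_2>0$ that does not depend on $a_0$.

Put $a_i=a_0e^{-i}$ and $h_i=(a_iT)^{-\beta}$. Let $I$ be the largest index with $h_0+\dots+h_I\le h_*$. Then
$$I=O(\log n),\qquad h_I\ge ch_*,\qquad a_I\ge1/T,\qquad a_I^\alpha=O(b^{-r/p}).$$
Set $H_i=1$ for $i<I$, and $H_I=\log^2n$. Let $\ell_{i+1}$ be the first index at which the buckets after $\ell_i$ have total duration at least $C_2La_i^\alpha H_i+\Lambda\log^3n$.

On $G$, each stage overshoots by at most $\Lambda$. So all stages together need duration at most
$$CLa_0^\alpha+O(\log^4n)+O(Lb^{-r/p}\log^2n).$$
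By A2, this is below $c_2L$ if $a_0$ is small and $n$ is large. Hence $\ell_{I+1}\le\ell$ on $G$.

*Step 3: iteration.* Let $F_i$ be the closed $(h_i+\dots+h_I)$-neighbourhood of $F$, with $F_{I+1}=F$. Put
$$\pi_i=\sup_{x\in F_i}\mathbb P\big(G,\ g_{\ell_i}(x)>a_i\big),$$
so that $\pi_0=0$.

For $x\in F_{i+1}$, the ball $\mathbb B(x,h_i)$ lies in $F_i$. By Fubini's theorem and Markov's inequality, the probability that $G$ holds and the average of $g_{\ell_i}$ over this ball exceeds $2a_i$ is at most $\|f\|_\infty\pi_i/a_i$. If the average is at most $2a_i$, then (15) shows that stage $i$ contributes hazard at least $H_i$ at $x$. Therefore, for $i<I$,
$$\pi_{i+1}\le(1+T\|f\|_\infty)\,\pi_i+2L\exp(-\tfrac12\log^3n).$$
Since $I=O(\log n)$ and $T\le n^{1+r}$, we obtain $\pi_I\le\exp(-\frac13\log^3n)$.

The same argument for the last stage gives, uniformly in $x\in F$,
$$\mathbb P\big(G,\ g_\ell(x)>f(x)e^{-\log^2n}\big)\le e^{-\log^2n}.$$
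Consequently,
$$\mathbb E\big[\mathbf 1_G\,|S_\ell\cap F|\big]=n\,\mathbb E\Big[\mathbf 1_G\int_Fg_\ell\Big]\le2ne^{-\log^2n}.$$
So $S_\ell\cap F=\emptyset$ w.o.p. ∎

### A.6 Proof of Theorem 4.1(c)

Condition on $\mathcal F_{\ell-1}$. By (13), we may assume that $g=g_{\ell-1}$ is admissible and $\|g-f_t\|_\infty\to0$. Let $\phi\ge0$ be continuous with compact support in $\{f_t>0\}$. Then (7) holds throughout this support with $\delta=o(1)$.

The compensator of $P_{B_\ell}\phi$ is $L\int\phi\,(g-g_{[\tau]})$, and their difference has second moment at most $\|\phi\|_\infty^2/b$. By (8) and Lemma A.2(i),
$$P_{B_\ell}\phi=\int\phi(x)g(x)^{1-\alpha}\,\widehat Y_x(\tau\wedge\Lambda)\,dx+o_P(1).$$
By Proposition A.5(a) and (12), replacing $\widehat Y_x$ with $Y_x^w$ causes a mean error that vanishes as $n\to\infty$ and then $w\to\infty$.

The processes $Y_x^w$ and $Y_{x'}^w$ are independent when $\|x-x'\|>Cwb^{-1/p}$, and they have bounded second moments. So, for each $\sigma\le\Lambda$,
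$$\int\phi\,g^{1-\alpha}\,Y_x^w(\sigma)\,dx\longrightarrow\kappa\sigma^{1-\alpha}\int\phi f_t^{1-\alpha}\quad\text{in }L^2 .$$
The left side is monotone in $\sigma$ and the limit is continuous. The convergence is therefore uniform on $[0,\Lambda]$ in probability, and
$$P_{B_\ell}\phi=\kappa\tau^{1-\alpha}\int\phi f_t^{1-\alpha}+o_P(1).\tag{16}$$

It remains to control the other points of the bucket. By part (b), applied at a slightly smaller $t$, the bucket lies in the compact set $\mathcal K=\{\psi\ge c_t/2\}$ with probability tending to one.

Fix $a>0$. Cover $\mathcal K\cap\{f_t\le a\}$ by at most $Ch^{-p}$ cubes of side $h=(aT)^{-\beta}$. For large $n$, we have $g\le2a$ on these cubes. After the first acceptance in such a cube, further acceptances occur there at rate at most $2aTh^p(\sqrt p\,h)^r=2p^{r/2}$. The expected number of acceptances in all these cubes by time $\Lambda$ is thus at most $Ch^{-p}=Ca^{1-\alpha}b$, with $C$ independent of $a$.

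Apply (16) to a cutoff $0\le\phi\le1$ that equals one on $\{f_t\ge a\}$, and let $a\to0$. We get $\kappa\tau^{1-\alpha}\int f_t^{1-\alpha}\to1$ in probability. Together with (16), this shows that $P_{B_\ell}\to Q_t$ weakly in probability. With probability tending to one, both measures are supported in $\mathcal K$, so the convergence also holds in $W_2$.

The conclusion concerns events in $\mathcal F_\ell$, so it transfers to $N=n$. ∎

### A.7 Proof of Corollary 4.1

Put $t_O=1-m(\sup_O\psi)$. If $t>t_O$, apply Theorem 4.1(b) at a time between $t_O$ and $t$. It shows that $B_{\lceil tL\rceil}$ misses $O$ with probability tending to one.

If $t<t_O$, then $Q_t(O)>0$. By Theorem 4.1(c), the bucket meets $O$ with probability tending to one. Integrating over $t$ gives the result. ∎

### A.8 Proof of Theorem 4.2

Put $\Phi_\Theta(t)=(Q_td_\Theta^2)^{1/2}$. Since $d_\Theta$ is 1-Lipschitz,
$$\big|(\mu d_\Theta^2)^{1/2}-(\mu'd_\Theta^2)^{1/2}\big|\le W_2(\mu,\mu')\quad\text{for every }\Theta.\tag{17}$$
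By dominated convergence, $t\mapsto Q_t$ is $W_2$-continuous on $(0,1)$. So the functions $\Phi_\Theta$ are equicontinuous on $[1/8,7/8]$.

Fix $\epsilon>0$, and let $\mathsf m$ be a median of $\Phi_\Theta(U)$. The set $\{\Phi_\Theta\le\mathsf m\}$ meets $[1/8,7/8]$. So either $\Phi_\Theta<\mathsf m+\epsilon$ on this whole interval, or $\Phi_\Theta$ takes the value $\mathsf m+\epsilon/2$ in it. In the second case, $\Phi_\Theta$ lies in $(\mathsf m,\mathsf m+\epsilon)$ on an interval whose length is bounded below independently of $\Theta$.

Arguing in the same way below $\mathsf m$, we find $\delta>0$, independent of $\Theta$, such that
$$\mathbb P(\Phi_\Theta(U)<\mathsf m+\epsilon)\ge\tfrac12+\delta,\qquad\mathbb P(\Phi_\Theta(U)>\mathsf m-\epsilon)\ge\tfrac12+\delta .\tag{18}$$
In particular, the median is unique and equals $\sqrt{M_\infty(\Theta)}$.

By Theorem 4.1(c) and Fubini's theorem, with probability tending to one, the set of $t$ with $W_2(P_{B_{\lceil tL\rceil}},Q_t)>\epsilon$ has measure less than $\delta$. On this event, (17) and (18) give $|\sqrt{M_n(\Theta)}-\sqrt{M_\infty(\Theta)}|\le2\epsilon$ for all $\Theta$. This proves the first assertion.

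We have $\inf J_n\le J_n(\{0\})=O_P(1)$. The first assertion therefore implies $J_\infty(\widehat\Theta_n)\to\inf J_\infty$ in probability. It remains to show that every minimizing sequence $(\Theta_i)$ for $J_\infty$ has a subsequence converging in $\mathcal D$ to a minimizer.

The penalty bounds $|\Theta_i|$. Along a subsequence, $|\Theta_i|=k$ and each centroid either converges or tends to infinity. They cannot all tend to infinity, since then $M_\infty(\Theta_i)\to\infty$. Let $\Theta$ be the set of finite limits.

Then $d_{\Theta_i}\to d_\Theta$ locally uniformly, so $\Phi_{\Theta_i}\to\Phi_\Theta$ pointwise. Uniqueness of the median gives $M_\infty(\Theta_i)\to M_\infty(\Theta)$. Hence
$$J_\infty(\Theta)=\inf J_\infty-\lambda(k-|\Theta|).$$
This forces $|\Theta|=k$. So $\Theta$ is a minimizer and $\mathcal D(\Theta_i,\Theta)\to0$. ∎

### A.9 Proof of Corollary 4.2

Once the translated supports are disjoint, $c_t$ does not depend on the $z_j$, and $c_{1/2}=c_*$. Choose $0<t_-<1/2<t_+<1$ such that no $\max\varphi_j^\alpha$ lies in $[c_{t_-},c_{t_+}]$.

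For $t\ge t_-$, the measure $Q_t$ is supported on the components in $\mathcal I$. Testing $\Theta=\{z_j:j\in\mathcal I\}$ gives
$$\min J_\infty\le R^2+\lambda|\mathcal I|<\lambda(|\mathcal I|+1).$$
So every minimizer has at most $|\mathcal I|$ centroids.

The interval $[t_+/2-1/4,\,t_+]$ lies in $(0,1)$ and has length greater than $1/2$. For $t$ in it, each component in $\mathcal I$ has $Q_t$-mass at least some $q>0$ that does not depend on the $z_j$. Hence
$$M_\infty(\Theta)\ge q\,(d_\Theta(z_j)-R)_+^2\qquad(j\in\mathcal I).$$
Every minimizer thus has a centroid within $R''=R+\sqrt{(R^2+\lambda|\mathcal I|)/q}$ of each such $z_j$. Take $R'=R''+1$ and $\Delta_0>2R'$. These centroids are then distinct, and Theorem 4.2 gives the claim about $\widehat\Theta_n$.

Finally, testing $\{z_1,\dots,z_K\}$ bounds the optimal population DP-means value independently of the $z_j$. Every component has positive $P$-mass, so a population minimizer has a centroid within a bounded distance of every $z_j$. After enlarging $\Delta_0$, these $K$ centroids are distinct. ∎
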